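\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\CalDist}{\mathsf{CalDist}}
\newcommand{\LowerCalDist}{\mathsf{LowerCalDist}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Nearly Matching Lower Bound for\\ Multiclass Online Smooth Calibration}
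\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential prediction with $K$ classes and ask how many rounds a randomized forecaster needs before its average smooth calibration error, or its average distance to calibration, falls to $\eps$. For the expected calibration error and large $K$, the answer is known to be $K^{\Theta(1/\eps)}$. The lower bounds behind that answer use discontinuous tests, which leaves open the possibility that the smooth measures are far easier to control. We rule this out. For all small $\eps$ and all $K\ge\eps^{-12}$, we construct an oblivious adversary that keeps the average smooth calibration error above $\eps$ for $K^{\Omega(1/(\eps\log^2(1/\eps)))}$ rounds. The optimal number of rounds is therefore $K^{\widetilde\Theta(1/\eps)}$ for smooth calibration error, lower calibration distance and calibration distance alike. In particular, no forecaster, efficient or not, succeeds in $\mathrm{poly}(K,1/\eps)$ rounds. The lower bound persists for polynomial tests of degree $O(1/\eps)$.
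\end{abstract}

\section{Introduction}
We consider the multiclass version of the forecasting game of \citet{FV98}. In each of $T$ rounds, a forecaster announces a distribution $p_t$ over $K$ classes, and an adversary chooses a class, which we encode as a standard basis vector $x_t$. The forecasts are \emph{calibrated} if, for every vector $z$, the outcomes of the rounds with $p_t=z$ average to $z$. Deviations from this ideal are traditionally measured by the expected calibration error,
\[
\ECE(x,p)=\sum_{z}\Big\|\sum_{t:\,p_t=z}(x_t-z)\Big\|_1 .
\]
Because $\ECE$ treats nearby forecasts as unrelated, it can be large for forecasts that are almost calibrated. With many classes this effect is extreme. Let the outcomes be independent and uniform, and let the forecaster report the empirical distribution of $m\ll K$ uniform samples of its own. Then $\ECE$ is about $2T$, its largest possible value. Yet appending the outcome as one more sample moves each forecast by at most $2/(m+1)$, and the resulting forecasts are asymptotically calibrated.

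The \emph{calibration distance} \citep{BGHN23,QZ24} measures how far the forecasts must be moved to become calibrated. The \emph{smooth calibration error} \citep{KF08},
\[
\smCE(x,p)=\sup_{f\in\cF}\sum_{t=1}^T\ip{f(p_t)}{x_t-p_t},
\]
admits only bounded Lipschitz tests $f$, and is at most a constant times that distance. For two classes these relaxations speed up convergence. Their minimax rate is $\Theta(\sqrt T)$ \citep{QZ24,JG26}, while that of $\ECE$ exceeds $T^{0.58}$ \citep{Noarov26}.

For many classes, recent work has determined the rate of $\ECE$: an average error of $\eps$ takes $K^{\Theta(1/\eps)}$ rounds when $K$ is large \citep{FM26,Zou26,Tang26}. This is prohibitive even at moderate accuracy. The lower bounds, however, attach a separate test to every forecast value, and \citet{Tang26} points out that they do not apply to weaker notions of calibration. It is thus natural to ask:
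\begin{center}
\emph{Does relaxing calibration to smooth calibration remove the $K^{\Omega(1/\eps)}$ barrier?}
\end{center}

We show that it does not, up to a factor $\log^2(1/\eps)$ in the exponent. We construct a random outcome sequence together with a single random Lipschitz test, neither of which depends on the forecaster. Against every forecaster, the test has expected score above $\eps$ in each of $K^{\Omega(1/(\eps\log^2(1/\eps)))}$ rounds. The same lower bound follows for both distance-based measures and for polynomial tests of degree $O(1/\eps)$. To our knowledge, no earlier work excluded even a $\mathrm{poly}(K,1/\eps)$ bound for any of the three measures. Table~\ref{tab:rates} places these results next to the closest earlier ones.

\paragraph{Notation.}
The probability simplex on $K$ classes is $\Delta_K$. We regard a test value as a function on the classes, so $\ip{F}{p}$ is the mean of $F$ under $p$, and $p(S)$ is the mass of a set $S$. Lipschitz constants refer to the $\ell_1$ norm on forecasts and the $\ell_\infty$ norm on test values. The symbols $O,\Omega,\lesssim,\asymp$ hide universal constants, and a tilde also hides powers of $\log(1/\eps)$.

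\section{Related Work}

\paragraph{Sequential Calibration.}
For binary outcomes, bounds on $\ECE$ have been refined by \citet{QV21}, \citet{DDF25} and \citet{Noarov26}. For the smooth measures, \citet{QZ24} and \citet{ACRS25} gave $O(\sqrt T)$ upper bounds, and \citet{JG26} proved a matching lower bound. In the multiclass setting, \citet{HK12} showed that an efficient forecaster with a fast weak calibration rate would yield an efficient algorithm for Nash equilibria. Their result concerns running time and is conditional, whereas ours concerns the number of rounds and is unconditional. \citet{GHR24} studied multiclass smooth calibration from the viewpoint of offline auditing.

\paragraph{High-Dimensional Bounds and Adversary Design.}
\citet{Peng25} and \citet{FGMS25} showed that $\mathrm{poly}(K)$ rounds suffice for $\ECE$ at any fixed accuracy, and \citet{FM26} reduced the exponent to $O(1/\eps)$. \citet{Peng25} proved a lower bound using randomly labeled trees of time intervals. \citet{Zou26} obtained the sharp value $K^{(2+o(1))/\eps}$, and \citet{Tang26} settled the cube and the Euclidean ball. From these works we take the tree, and the idea of a test that is unpredictable at one time and correlated with all later outcomes. We also borrow several standard tools: encoding inner products by random hyperplanes \citep{GW95,KNR99}, binary search over prefix lengths \citep{Nisan93,BNS13}, and stable selection by exponential weights \citep{MT07}. The new ingredient is a test that depends on the forecast in a Lipschitz way.

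\begin{table}[t]
\centering
\caption{Rounds needed for average error $\eps$ when $K$ is large. The last column applies to each of $\smCE$, $\LowerCalDist$ and $\CalDist$.}
\label{tab:rates}
\vspace{1ex}
\begin{tabular}{llcc}
\toprule
Type & Reference & $\ECE$ & Smooth measures\\
\midrule
Upper Bound & \citet{FM26,Zou26} & $K^{O(1/\eps)}$ & $K^{O(1/\eps)}$\\
\midrule
Lower Bound & \citet{Zou26} & $K^{\Omega(1/\eps)}$ & ---\\
 & This Work & $K^{\widetilde\Omega(1/\eps)}$ & $K^{\widetilde\Omega(1/\eps)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
A forecaster chooses $p_t\in\Delta_K$ as a function of $x_1,\dots,x_{t-1}$ and its private randomness. An \emph{adaptive} adversary chooses $x_t\in\{e_1,\dots,e_K\}$ after seeing $p_1,\dots,p_{t-1}$. An \emph{oblivious} adversary draws the whole sequence $x$ beforehand. For an error measure $\Err$, let $T_{\Err}(K,\eps)$ be the least $T\ge1$ for which some forecaster guarantees $\EE[\Err(x,p)]\le\eps T$ against every adversary. Our lower bounds use oblivious adversaries and our upper bound allows adaptive ones, so the results hold under either convention.

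\begin{definition}[Smooth calibration error]
Let $\cF$ consist of all $f:\Delta_K\to[-1,1]^K$ such that $\|f(p)-f(p')\|_\infty\le\|p-p'\|_1$ for all $p,p'$. Then $\smCE(x,p)=\sup_{f\in\cF}\sum_t\ip{f(p_t)}{x_t-p_t}$.
\end{definition}

\begin{remark}[Distance-based measures]\label{rmk:dist}
$\CalDist(x,p)$ is the minimum of $\sum_t\|p_t-z_t\|_1$ over sequences $z$ with $\ECE(x,z)=0$. $\LowerCalDist(x,p)$ is the infimum of $\sum_t\EE\|p_t-z_t\|_1$ over finitely supported random $z_t\in\Delta_K$ with $\sum_t\Pr(z_t=z)(x_t-z)=0$ for all $z$. We have
\begin{equation}\label{eq:chain}
\tfrac13\smCE\le\LowerCalDist\le\CalDist\le\ECE .
\end{equation}
For the first inequality, a calibrated $z$ has expected total score zero under any $f\in\cF$, and replacing $z_t$ by $p_t$ changes the score of round $t$ by at most $3\|p_t-z_t\|_1$. The second is immediate. For the third, replace each forecast value by the average outcome of the rounds that use it.
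\end{remark}

\section{Adversary, Test and Lower Bounds}
We describe the outcomes in Section~\ref{sec:adv} and the test in Section~\ref{sec:test}. The resulting bounds are stated in Section~\ref{sec:results}.

\subsection{Oblivious Adversary}\label{sec:adv}

\paragraph{Spreading Each Time Scale over All Classes.}
A natural way to encode $\ell$ time scales in the outcomes is to give each scale a $1/\ell$ share of the probability mass. Forecasts that differ at one scale are then only $1/\ell$ apart. A Lipschitz test that separates them has height about $1/\ell$ and scores about $1/\ell^2$, which suggests an exponent of only $1/\sqrt\eps$. We instead let every scale tilt all classes by about $\ell^{-1/2}$ in pseudorandom directions. These tilts are nearly orthogonal, so $\ell$ of them fit together, and a Lipschitz test can score $1/\ell$. Concatenating $M\asymp\log K/\log\ell$ such encodings gives the dependence on $K$.

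\paragraph{The Tree.}
Let $\ell$ be a sufficiently large power of two and let $M\ge1$. Fix a prime $Q\in[\ell^5,2\ell^5]$, and put
\[
\cW=\{1,2,4,\dots,\ell/2\},\qquad \eta=\frac1{80\ell},\qquad\zeta=\ell^{-5/4}.
\]
Consider the tree of depth $M\ell$ in which a node whose depth is congruent to $-1$ modulo $\ell$ has one child, and every other internal node has a left and a right child. Its $2^{(\ell-1)M}$ leaves, from left to right, are the rounds. At round $t$, a node is \emph{current} if it is $t$ or an ancestor of $t$. It is \emph{past} if all its leaves precede $t$, and \emph{future} otherwise.

A node is \emph{major} if its depth is a multiple of $\ell$, and \emph{minor} otherwise. We write $v^j$ for the node at depth $j\ell$ on the path from the root to $v$. For a minor node $v$ we use the following terms.
\begin{itemize}
\item Its \emph{base} is its nearest major ancestor.
\item Its \emph{word} $[v]$ is the binary string describing the path from the base to $v$.
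\item Its \emph{width} $w(v)\in\cW$ is the largest power of two dividing its depth.
\item Its \emph{anchor} is its ancestor $w(v)$ levels up.
\end{itemize}
The anchor of a major node is the root. The word of a non-root major node is the word of its parent, which has length $\ell-1$.

\paragraph{The Node Variables.}
Each minor node $v$ receives two uniform signs $\sigma_v,\tau_v$, and each non-root major node receives a uniform shift $s_v\in\FF_Q$. All these variables are independent. Take a Euclidean space with orthonormal basis $\{\alpha_y,\beta_y\}$, where $y$ ranges over binary strings of lengths $1$ to $\ell-1$. A minor node has a \emph{key vector} $k_v=\sigma_v\alpha_{[v]}$ and an \emph{order vector} $o_v=\tau_v\beta_{[v]}$. For a non-root major node $v$, define
\[
P_v(r)=s_v+\sum_{i=1}^{\ell-1}[v]_i\,r^i\in\FF_Q,\qquad
Y_{v,0}=\sum_u o_u,\qquad
Y_{v,w}=\sum_{u:\,w(u)=w}k_u\quad(w\in\cW),
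\]
where $u$ runs over the $\ell-1$ minor nodes directly above $v$. Thus $\|Y_{v,0}\|_2^2=\ell-1$ and $\|Y_{v,w}\|_2^2=\ell/(2w)$.

\paragraph{The Outcomes.}
We turn vectors into bits by $\chi_r(y)=\operatorname{sign}\ip{\gamma_r}{y}$, with $\chi_r(0)=0$. The vectors $\gamma_r$, $r\in\FF_Q$, are fixed once and for all in Lemma~\ref{lem:code}. A class is a tuple
\[
\big(r,\ (H_j)_{j\le M},\ (B_{j,w})_{j\le M,\ w\in\cW\cup\{0\}}\big),\qquad r,H_j\in\FF_Q,\quad B_{j,w}\in\{\pm1\},
\]
and we call $r$ its \emph{seed}. The set $\cL$ of classes has size $Q(2\ell Q)^M$. Algorithm~\ref{alg:adv} generates the outcomes. We write $q_t$ for the distribution of $x_t$ given the node variables.

\begin{algorithm}[t]
\caption{Oblivious Adversary}\label{alg:adv}
\begin{algorithmic}[1]
\STATE Draw all node variables
\FOR{$t=1,\dots,T$}
\STATE Draw a fresh uniform seed $r\in\FF_Q$
\STATE Let $x_t$ be the class with seed $r$, $H_j=P_{t^j}(r)$ and $B_{j,w}=\chi_r(Y_{t^j,w})$
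\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Lipschitz Test}\label{sec:test}

\paragraph{Two Signals per Node.}
Each node $v$ has two functions $A_v,G_v:\cL\to[-1,1]$. The first detects that $v$ is current, and the second detects that $v$ has ended. For a major node $v$ of depth $j\ell$, let $S_v$ be the set of classes with $H_i=P_{v^i}(r)$ for $1\le i\le j$. For an ancestor $u$ of $v$, let $g(u,v)$ be the sum of $o_z$ over the right siblings $z$ of the nodes on the path from $u$ (excluded) to $v$ (included).

For a major node $v$ of depth $j\ell$, set $\kappa_v=1$ and
\[
A_v=\ind_{S_v},\qquad G_v=\sum_{i=1}^{j}\ind_{S_{v^{i-1}}\setminus S_{v^i}}\,B_{i,0}\,\chi_r\big(g(v^{i-1},v^i)\big).
\]
For a minor node $v$ with base $v^{j-1}$, width $w$ and anchor $u$, set
\[
\kappa_v=\kappa(w):=\frac2\pi\arcsin\sqrt{\frac{2w}\ell},\qquad
A_v=\ind_{S_{v^{j-1}}}B_{j,w}\,\chi_r(k_v),\qquad
G_v=\ind_{S_{v^{j-1}}}B_{j,0}\,\chi_r\big(g(u,v)\big).
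\]
Given a forecast $p$, let $a_v=\ip{A_v}{p}/\kappa_v$ and $b_v=\ip{G_v}{p}$, and let $\bar b_v$ be $b_v$ clipped to $[-\kappa_v,\kappa_v]$. One can read $a_v$ as the extent to which $p$ claims that $v$ is current.

\paragraph{Penalizing Outdated Forecasts.}
If $p$ claims a node $v$ that has ended, then $G_v$ correlates with the outcome. This correlation is weak, and the forecaster could cancel it by a tiny change to $p$. To prevent this, we use
\begin{equation}\label{eq:D}
D_v(p)=(\kappa_v-\bar b_v)\,G_v-\frac{\bar b_v}{\max\{a_v,0.7\}}\,A_v .
\end{equation}
Once $v$ has ended, the second term recovers the score that the change removes. While $v$ is current, the sign of $G_v$ is unpredictable, and the correction costs nothing on average.

\paragraph{Penalizing Incomplete and Inconsistent Forecasts.}
If $p$ claims a node $u$ but none of its children, we use
\[
C_u=\eta\Big(\sum_{c\text{ child of }u}\omega_c\frac{A_c}{\kappa_c}-\frac{A_u}{\kappa_u}\Big),
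\]
where $\omega_c=25$ for a right child and $\omega_c=5$ for a left or only child. If $p$ claims two nodes in a set $V$ of nodes of the same depth and width $w$, we use
\[
R_V(p)=-\frac{7\eta}{\kappa(w)}\sum_{\{v,v'\}}\mu_{v,v'}\,(A_v+A_{v'}),\qquad \mu_{v,v'}\propto e^{20w(a_v+a_{v'})},
\]
where $\mu$ is a probability distribution on unordered pairs of distinct nodes of $V$. Finally, let $\bar p$ be the distribution of the seed under $p$, and let $n(p)$ be the largest mass that $\bar p$ gives to $\ell$ seeds. If $n(p)$ is large, we use the function $R_0(p)$ that takes the value $-\bar p(r)$ on classes with seed $r$.

\paragraph{Choosing among the Penalties.}
Algorithm~\ref{alg:dec} locates a node claimed by $p$ through a randomized binary search on its depth. It uses the ramp
\[
\phi(s)=\min\{1,\max\{0,10(s-0.7)\}\}.
\]
Our test $f^\star(p)$ is the expected output of this algorithm over its own coins, with the node variables held fixed.

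\begin{algorithm}[t]
\caption{Randomized Decoder}\label{alg:dec}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a distribution $p$ on $\cL$
\STATE With probability $\phi(n(p)+0.4)$, \textbf{return} $R_0(p)$ \hfill\textit{// seed exit}
\STATE Draw $\theta$ uniformly from $[0.7,0.8]$
\STATE \emph{Select} the deepest major node $u$ with $a_u>\theta$, and set $F\gets D_u(p)$
\FOR{$w=\ell/2,\ell/4,\dots,1$}
\STATE Let $V$ be the set of the $2^w$ descendants of $u$ that lie $w$ levels below it
\STATE Let $a^{(1)}\ge a^{(2)}$ be the two largest entries of $(a_v)_{v\in V}$
\STATE With probability $\phi(a^{(2)}+0.1)$, \textbf{return} $F+R_V(p)$ \hfill\textit{// pair exit}
\STATE With probability $\phi(a^{(1)})$, \emph{select} the maximizer $v$, and set $F\gets F+D_v(p)$ and $u\gets v$
\ENDFOR
\STATE \textbf{return} $F+C_u$ \hfill\textit{// normal exit at $u$}
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bounds}\label{sec:results}
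Our main result follows. The proofs for this subsection are in Appendix~\ref{app:proofs}.

\begin{theorem}[Lower bound against oblivious adversaries]\label{thm:main}
There are universal constants $c,\eps_0>0$ with the following property. Suppose that $0<\eps\le\eps_0$, $K\ge\eps^{-12}$ and
\[
1\le T\le K^{c/(\eps\log^2(1/\eps))}.
\]
Then there is a random pair $(x,f)$, consisting of an outcome sequence and a test $f\in\cF$, such that every randomized forecaster satisfies
\[
\EE[\smCE(x,p)]\ge\EE\Big[\sum_{t=1}^T\ip{f(p_t)}{x_t-p_t}\Big]>\eps T .
\]
In particular, each forecaster has a fixed outcome sequence on which $\EE[\smCE(x,p)]>\eps T$.
\end{theorem}

Taking $K=\lceil\eps^{-12}\rceil$ excludes any bound that is polynomial in $K$ and $1/\eps$. More precisely, the theorem determines the exponent of all three measures up to a factor $\log^2(1/\eps)$.

\begin{corollary}[Optimal number of rounds]\label{cor:rates}
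For all sufficiently small $\eps$, all $K\ge\eps^{-12}$ and each $\Err\in\{\smCE,\LowerCalDist,\CalDist\}$,
\[
\frac{\log K}{\eps\log^2(1/\eps)}\ \lesssim\ \log T_{\Err}(K,\eps)\ \lesssim\ \frac{\log K}{\eps}.
\]
\end{corollary}

The upper bound is known, and we include a short proof for completeness. The lower bound also survives a restriction to low-degree tests in the spirit of \citet{GKSZ22}. Let $\mathcal P_m$ be the class of maps $\Delta_K\to[-1,1]^K$ whose coordinates are polynomials of degree at most $m$.

\begin{corollary}[Low-degree tests]\label{cor:degree}
There is a universal $c'>0$ such that, for all large $m$, $K\ge m^{12}$ and $T\le K^{c'm/\log^2m}$, every forecaster has an outcome sequence on which
$\EE\big[\sup_{f\in\mathcal P_m}\sum_t\ip{f(p_t)}{x_t-p_t}\big]>T/m$.
\end{corollary}

\paragraph{Proof Overview.}
We prove two properties of $f^\star$. First, its Lipschitz constant is $O(\log\ell)$, independently of $M$. The decision at width $w$ has sensitivity $1/\kappa(w)$, but everything added from then on has height $O(\kappa(w))$, so each width costs a constant. Selecting the major node also costs only a constant, because the candidate sets $S_u$ are nested. Second, $f^\star$ has expected score $\Omega(1/\ell)$ at every forecast. At a seed or pair exit, the forecast is inconsistent with every $q_t$. At a normal exit, either the selected node has ended and some $D_v$ scores, or it has not and $C_u$ scores. Rescaling gives an average error of order $1/(\ell\log\ell)$ for $2^{(\ell-1)M}$ rounds, using $\ell^{O(M)}$ classes.

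\section{Conclusion}
With many classes, smooth calibration and distance to calibration require $K^{\widetilde\Theta(1/\eps)}$ rounds, so the cost of high-dimensional calibration does not come from the discontinuity of $\ECE$. Our bounds still differ by a factor $\log^2(1/\eps)$ in the exponent. One logarithm comes from the binary search and the other from the size of the alphabet, and we do not know whether either is necessary. We have not optimized the condition $K\ge\eps^{-12}$, and our results do not determine the rate for fixed $K$ as $\eps\to0$.

\appendix
\section{Proofs of Main Results}\label{app:proofs}
We begin with five lemmas about the construction. All hidden constants are independent of $\ell$ and $M$.

\begin{lemma}[Hyperplanes]\label{lem:code}
There are vectors $(\gamma_r)_{r\in\FF_Q}$ with the following property. For all nonzero $y,y'$ with coordinates in $\{0,\pm1\}$ and at most $\ell$ nonzero coordinates each, we have $\chi_r(y)\ne0$ for all $r$, and
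\[
\Big|\frac1Q\sum_r\chi_r(y)\chi_r(y')-\frac2\pi\arcsin\frac{\ip y{y'}}{\|y\|_2\|y'\|_2}\Big|\le\zeta .
\]
\end{lemma}
\begin{proof}
Take independent standard Gaussian vectors. A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$ \citep{GW95}, so the arcsine term is the mean of each summand. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-Q\zeta^2/2}\le2e^{-\ell^{5/2}/2}$. The dimension is less than $2^{\ell+1}$, so there are at most $2^{2\ell(\ell+2)}$ pairs. A union bound finishes the proof for large $\ell$.
\end{proof}

We will use one property of the polynomials. Suppose that $u,v$ are distinct major nodes, neither an ancestor of the other. At the first $j$ with $u^j\ne v^j$ the words differ, so $P_{u^j}-P_{v^j}$ is a nonzero polynomial of degree less than $\ell$. Hence
\begin{equation}\label{eq:collision}
\text{the classes in }S_u\cap S_v\text{ use fewer than $\ell$ seeds.}
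\end{equation}

\begin{lemma}[Signals]\label{lem:signal}
For every round $t$, every node $v$ and all values of the node variables,
\[
\big|\ip{A_v}{q_t}-\kappa_v\ind\{v\text{ is current}\}\big|\le\zeta,\qquad \big|\ip{G_v}{q_t}-\lambda_v\big|\le\zeta .
\]
Here $\lambda_v$ is a number in $[1/(2\ell\kappa_v),\kappa_v]$ if $v$ is past and its anchor is current, and $\lambda_v=0$ otherwise.
\end{lemma}
\begin{proof}
The distribution $q_t$ is supported on $S_t$. For a major node $u$, therefore, $q_t(S_u)=1$ if $u$ is current, and otherwise $q_t(S_u)\le\ell/Q\le\zeta/2$ by \eqref{eq:collision}. Note also that one of the right siblings defining $g(u,v)$ is current if and only if $u$ is current and $v$ is past. In that case exactly one is.

Let $v$ be minor, with base $v^{j-1}$, width $w$ and anchor $u$. If the base is not current, then neither $u$ nor $v$ is current, and both inner products are at most $\zeta$ in absolute value. If the base is current, then
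\[
\ip{k_v}{Y_{t^j,w}}=\ind\{v\text{ current}\},\qquad \ip{g(u,v)}{Y_{t^j,0}}=\ind\{u\text{ current},\ v\text{ past}\}.
\]
Lemma~\ref{lem:code} now gives both estimates. In the nonzero case, $\lambda_v=\frac2\pi\arcsin\big(1/(\|g(u,v)\|_2\sqrt{\ell-1})\big)$ with $1\le\|g(u,v)\|_2\le\sqrt w$. Thus $\lambda_v\le\kappa_v$ and $\kappa_v\lambda_v\ge4\sqrt2/(\pi^2\ell)\ge1/(2\ell)$.

Let $v$ be major. The estimate for $A_v$ was shown above. If $v$ is current, then $G_v$ vanishes on $S_v\supseteq S_t$. Otherwise, let $j$ be the first index with $v^j\ne t^j$. Outside a set of $q_t$-mass at most $\zeta/2$, we have $G_v=B_{j,0}\chi_r(g(v^{j-1},v^j))$. The inner product of $g(v^{j-1},v^j)$ with $Y_{t^j,0}$ is $1$ if $v$ is past and $0$ if $v$ is future. The corresponding arcsine term lies in $[1/(2\ell),1]$ or is zero, respectively, and we take it as $\lambda_v$. The exceptional set contributes an error of at most $2\ell/Q\le\zeta/2$. The proof of Lemma~\ref{lem:code} works equally with $\zeta/2$ in place of $\zeta$, and we fix the $\gamma_r$ with that accuracy. The total error is then at most $\zeta$.
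\end{proof}

\begin{lemma}[Structure of the decoder]\label{lem:structure}
The selections in Algorithm~\ref{alg:dec} are unambiguous, and the following hold.
\begin{enumerate}
\item[(i)] If the seed exit has probability less than one, the major nodes with $a_u>0.7$ lie on one path and form an initial segment of its major nodes. Given no seed exit, the major node $u$ is selected with probability $\pi_u=\phi(a_u)-\sum_c\phi(a_c)$, where $c$ runs over the descendants $\ell$ levels below $u$.
\item[(ii)] Every selected node has $a_v>0.7$. The anchor of each selected minor node is the node selected just before it.
\item[(iii)] At a normal exit at $u$, every child $c$ of $u$ has $a_c\le0.8$.
\item[(iv)] Let $c$ be a child of $u$. Fix $p$ and all node variables except $\sigma_c$ (if $c$ is minor) or $s_c$ (if $c$ is major). Then the probability of a normal exit at $u$ is a nonincreasing function of $a_c$.
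\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we have $n(p)<0.4$. By \eqref{eq:collision}, two major nodes that are not on a common path satisfy $a_u+a_v\le1+n(p)<1.4$. Moreover, $a_u=p(S_u)$ is nonincreasing along a path and equals $1$ at the root. This proves (i), since $\Pr(a_u>\theta)=\phi(a_u)$.

A selection inside the loop requires $a^{(2)}<0.7<a^{(1)}$, so the maximizer is unique. At the start of stage $w$, the depth of $u$ is a multiple of $2w$. Hence the nodes of $V$ have width $w$ and anchor $u$, which proves (ii).

A normal exit at $u$ determines the whole sequence of decisions: the selected major node is the last major node $u_0$ on the path to $u$, and the later selections follow the binary expansion of the distance $d$ from $u_0$ to $u$. Assume that $u$ is not a leaf.

If $d=\ell-1$, the only child $c$ is major. It was not selected, so $a_c\le\theta\le0.8$. The shift $s_c$ affects the probability of this sequence of decisions only through the term $-\phi(a_c)$ in $\pi_{u_0}$.

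If $d<\ell-1$, let $w$ be the smallest power of two missing from the expansion of $d$. At stage $w$, the set $V$ contained the children of $u$, and nothing was selected. So $a_c\le a^{(1)}<0.8$. The sign $\sigma_c$ affects only the factor $(1-\phi(a^{(2)}+0.1))(1-\phi(a^{(1)}))$ of that stage, which is nonincreasing in $a_c$. This proves (iii) and (iv).
\end{proof}

\begin{lemma}[Regularity]\label{lem:lip}
For all values of the node variables, $f^\star$ is bounded by $O(1)$ and is $O(\log\ell)$-Lipschitz.
\end{lemma}
\begin{proof}
Call a probability vector $\rho(p)$ \emph{$s$-stable} if $\|\rho(p)-\rho(p')\|_1\le s\|p-p'\|_1$. We repeatedly use the following fact: an $s$-stable mixture of $L$-Lipschitz maps bounded by $h$ is $(L+sh)$-Lipschitz.

\emph{The components.} Each $a_v$ is $(1/\kappa_v)$-Lipschitz and each $\bar b_v$ is $1$-Lipschitz. By \eqref{eq:D}, $D_v$ is bounded by $4\kappa_v$ and is $O(1)$-Lipschitz. Since $\kappa(w)\asymp\sqrt{w/\ell}$, both $C_u$ and $R_V$ are bounded by $O(\ell^{-1/2})$. The function $C_u$ does not depend on $p$. The weights $\mu$ are $O(w/\kappa(w))$-stable, so $R_V$ has Lipschitz constant $O(w\eta/\kappa(w)^2)=O(1)$. Finally, $R_0$ is bounded by $1$ and is $1$-Lipschitz.

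\emph{The loop.} Let $f_{u,w}(p)$ be the expected sum of the terms added when the algorithm is run from the start of stage $w$ at node $u$, and put $f_{u,1/2}=C_u$. With $\psi=\phi(a^{(2)}+0.1)$,
\[
f_{u,w}=\psi R_V+\sum_{v\in V}(1-\psi)\phi(a_v)\,(D_v+f_{v,w/2})+(1-\psi)(1-\phi(a^{(1)}))\,f_{u,w/2}.
\]
The sum may run over all of $V$, because $\psi=1$ whenever two of the $\phi(a_v)$ are positive. Each weight is $(20/\kappa(w))$-Lipschitz, and at most three weights are nonzero at any $p$. The mixture is therefore $O(1/\kappa(w))$-stable. Its components are bounded by $O(\ell^{-1/2})+\sum_{w'\in\cW,\,w'\le w}4\kappa(w')=O(\kappa(w))$. So each stage increases the Lipschitz constant by $O(1)$. It follows that $f_{u,\ell/2}$ is bounded by $O(1)$ and is $O(\log\ell)$-Lipschitz.

\emph{The major node.} With $\psi_0=\phi(n(p)+0.4)$, we have
\[
f^\star=\psi_0R_0+\sum_{u\text{ major}}(1-\psi_0)\pi_u\,(D_u+f_{u,\ell/2}).
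\]
It suffices to show that these weights are $O(1)$-stable. Move along a segment from $p$ to $p+\delta$. The weights are continuous. The segment splits into finitely many pieces, on whose interiors $\psi_0$ and each $\phi(a_u)$ are affine and are identically $0$, identically $1$, or strictly in between.

On a piece with $\psi_0=1$, the weights are constant. On any other piece, Lemma~\ref{lem:structure}(i) shows that the major nodes with $0<\phi(a_u)<1$, if any, are consecutive major nodes $u_1,\dots,u_k$ on one path. The derivative of $\pi$ then has $\ell_1$ norm
\[
10\Big(|\delta(S_{u_1})|+\sum_{i<k}|\delta(S_{u_i}\setminus S_{u_{i+1}})|+|\delta(S_{u_k})|\Big)\le20\|\delta\|_1,
\]
because the sets in the last $k$ terms are disjoint. Since $\psi_0$ is $10$-Lipschitz, the weights are $40$-stable.
\end{proof}

\begin{lemma}[Score in one round]\label{lem:gain}
Fix a round $t$, a distribution $p$ on $\cL$, and the variables of all past nodes and all current nodes other than the leaf $t$. In expectation over the remaining node variables,
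\[
\EE\ip{f^\star(p)}{q_t-p}\ge\eta/2 .
\]
\end{lemma}
\begin{proof}
Let $F$ now denote the output of Algorithm~\ref{alg:dec}. The seed is uniform under $q_t$, and a seed exit implies $n(p)>0.3$. In that case, Cauchy--Schwarz gives
\[
\ip F{q_t-p}=\|\bar p\|_2^2-1/Q\ge0.09/\ell-1/Q\ge0.7\eta .
\]
In every other case, $F$ is a linear combination of functions $A_v$ and $G_v$ whose coefficients have absolute sum $O(1)$. By Lemma~\ref{lem:signal}, we may replace $\ip{A_v}{q_t}$ by $\kappa_v\ind\{v\text{ current}\}$ and $\ip{G_v}{q_t}$ by $\lambda_v$, at a total cost of $O(\zeta)$. The scores below are computed after this replacement.

\emph{Step 1: selected nodes.} For a selected $v$ we have $a_v>0.7$. Dropping the subscript $v$, the score of $D_v$ is
\[
\big[(\kappa-\bar b)(\lambda-b)+\kappa\bar b\big]-\frac{\kappa\bar b}{a}\ind\{v\text{ current}\}.
\]
If $|b|\le\kappa$, the bracket equals $\kappa\lambda-b\lambda+b^2\ge\kappa\lambda-\lambda^2/4$. If $b>\kappa$, it equals $\kappa^2$. If $b<-\kappa$, it equals $2\kappa(\lambda-b)-\kappa^2\ge\kappa^2$. Since $0\le\lambda\le\kappa$, the bracket is always at least $\frac34\kappa\lambda\ge0$. When $v$ is past and its anchor is current, it is at least $3/(8\ell)=30\eta$. We collect the remaining terms in
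\[
Z=\sum_{v\text{ selected and current}}\kappa_v\bar b_v/a_v .
\]

\emph{Step 2: pair exit.} Here $a^{(1)}+a^{(2)}>1.2$. There are at most $4^w$ pairs, so the $\mu$-average of $a_v+a_{v'}$ is at least $1.2-\ln(4^w)/(20w)\ge1.1$. At most one node of $V$ is current. Hence $R_V$ scores at least $7\eta(1.1-1)=0.7\eta$.

\emph{Step 3: normal exit at $u$.} The score of $C_u$ is $\eta$ times
\[
\sum_c\omega_c\big(\ind\{c\text{ current}\}-a_c\big)+a_u-\ind\{u\text{ current}\}.
\]
Write this as $X-W$, where $W=\sum\omega_ca_c$ is the sum over the future children of $u$. Set $W=0$ at the other exits. By Lemma~\ref{lem:structure}, $a_u>0.7$ and every $a_c\le0.8$. There are five cases.
\begin{itemize}
\item If the left or only child of $u$ is current, then $X\ge5(0.2)-0.3=0.7$.
\item If the right child of $u$ is current, then $X\ge25(0.2)-5(0.8)-0.3=0.7$.
\item If $u$ is the leaf $t$, then $X\ge-0.3$.
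\item If $u$ is future, then $X=a_u\ge0.7$.
\item If $u$ is past, then $X\ge-24$. By Lemma~\ref{lem:structure}(ii), the first selected node that is past has a current anchor. Step 1 therefore supplies a further $30\eta$.
\end{itemize}
Combining all cases, every run satisfies
\begin{equation}\label{eq:pathwise}
\ip F{q_t-p}\ge0.7\eta-Z-\eta W-\eta\ind\{\text{leaf $t$ is selected}\}-O(\zeta).
\end{equation}

\emph{Step 4: expectations.} The values $a_v$, and hence the decisions of the decoder, do not depend on the signs $\tau$. For a current $v$, all right siblings entering $G_v$ are future. Negating $\tau_z$ for every future $z$ preserves the distribution and negates $G_v$, and so negates $\bar b_v$. Thus $\EE Z=0$.

Next, let $c$ be a future child of a node $u$, and let $\Pi_u$ be the probability of a normal exit at $u$ given the node variables. Condition on all variables except the one in Lemma~\ref{lem:structure}(iv). If $c$ is minor, $a_c$ has mean zero. If $c$ is major, each class lies in $S_c$ with probability at most $1/Q$, so $a_c$ has mean at most $1/Q$. A random variable has nonpositive covariance with any nonincreasing function of itself. Hence $\EE[\Pi_ua_c]\le\EE[\Pi_u]/Q$, and summing over $u$ and $c$ gives $\EE W\le30/Q$.

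Finally, $\EE a_t\le1/Q$ for the same reason, so by Markov's inequality the leaf $t$ is selected with probability at most $2/Q$. Taking expectations in \eqref{eq:pathwise} gives the lower bound $0.7\eta-32\eta/Q-O(\zeta)$, which is at least $\eta/2$ for large $\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
First suppose that $K=|\cL|$ and $T\le2^{(\ell-1)M}$. By Lemma~\ref{lem:lip}, $f=f^\star/(C\log\ell)$ belongs to $\cF$ for a universal $C$. Generate $x$ by Algorithm~\ref{alg:adv}.

At round $t$, condition on the forecaster's randomness, the earlier seeds, and the variables fixed in Lemma~\ref{lem:gain}. These determine $x_1,\dots,x_{t-1}$ and hence $p_t$, and they are independent of the remaining node variables. The seed of round $t$ is independent of all of these, so we may replace $x_t$ by $q_t$ in expectation. Therefore, for a universal $c_1>0$,
\begin{equation}\label{eq:round}
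\EE\ip{f(p_t)}{x_t-p_t}\ge\frac{c_1}{\ell\log\ell}\qquad\text{for every }t\le T.
\end{equation}

If $K>|\cL|$, merge each extra class into a fixed class of $\cL$. Apply $f$ to the merged forecast, and give each extra class the test value of the class it was merged into. Merging is linear and does not increase $\ell_1$ distances, so the new test belongs to $\cF$ and \eqref{eq:round} still holds.

Now let $\ell$ be the largest power of two with $c_1/(\ell\log\ell)>\eps$. For small $\eps$, this $\ell$ is large, $\ell\le1/\eps$, and $\ell\asymp1/(\eps\log(1/\eps))$. Let $M=\lfloor\log K/(12\log\ell)\rfloor$, which is at least $1$ because $K\ge\eps^{-12}$. Then
\[
|\cL|\le2\ell^5(4\ell^6)^M\le\ell^{12M}\le K,\qquad
(\ell-1)M\asymp\frac{\ell\log K}{\log\ell}\asymp\frac{\log K}{\eps\log^2(1/\eps)}.
\]
For small enough $c$, the tree thus has at least $T$ leaves. Summing \eqref{eq:round} proves the inequality in the theorem, and averaging over $x$ gives a fixed sequence.\qed

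\subsection{Proof of Corollary~\ref{cor:rates}}
The lower bound follows from \eqref{eq:chain} and Theorem~\ref{thm:main} with $3\eps$ in place of $\eps$. For the upper bound, by \eqref{eq:chain} it suffices to treat $\CalDist$. We combine a fixed-point forecast \citep{KF08} with a repair that looks one outcome ahead \citep{ACRS25}.

Let $m=\lceil4/\eps\rceil$. In round $t$, the forecaster chooses $\nu_t\in\Delta_K$ and reports the empirical distribution $p_t$ of $m$ independent samples from $\nu_t$. Put $z(p,x)=(mp+x)/(m+1)$ and $z_t=z(p_t,x_t)$. Before round $t$, let $U_z=\sum_{s<t:\,z_s=z}(x_s-z)$, and define
\[
h_i(\nu)=\EE\ip{U_{z(p,e_i)}}{e_i-z(p,e_i)},
\]
where $p$ is the empirical distribution of $m$ samples from $\nu$. If $x$ is one more sample from $\nu$, exchangeability gives $\EE[x\mid z(p,x)]=z(p,x)$. Hence $\ip{h(\nu)}{\nu}=0$.

By Brouwer's theorem, there is a $\nu_t$ that equals the Euclidean projection of $\nu_t+h(\nu_t)$ onto $\Delta_K$. It satisfies $h_i(\nu_t)\le\ip{h(\nu_t)}{\nu_t}=0$ for every $i$. With this choice, $\sum_z\|U_z\|_2^2$ grows by at most $2$ per round in expectation, against any adaptive adversary. There are at most $K^{m+1}$ values of $z$, so Cauchy--Schwarz gives $\EE[\ECE(x,z)]\le\sqrt{2K^{m+2}T}$. Consequently,
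\[
\EE[\CalDist(x,p)]\le\frac{2T}{m+1}+\sqrt{2K^{m+2}T},
\]
which is at most $\eps T$ for $T=\lceil8K^{m+2}/\eps^2\rceil=K^{O(1/\eps)}$.\qed

\subsection{Proof of Corollary~\ref{cor:degree}}
Take $(x,f)$ from Theorem~\ref{thm:main} with $\eps=3/m$. For $p\in\Delta_K$, let $\hat p$ be the empirical distribution of independent samples $i_1,\dots,i_m$ from $p$. Then $\tilde f(p)=\EE_{\hat p}f(\hat p)$ belongs to $\mathcal P_m$. Let $\hat p'$ be obtained from $\hat p$ by replacing $i_1$ with a fresh sample. Since $\hat p'$ is independent of $i_1$,
\[
\big|\EE_{\hat p}\ip{f(\hat p)}{\hat p-p}\big|=\big|\EE[f(\hat p)_{i_1}-f(\hat p')_{i_1}]\big|\le2/m .
\]
Thus $\ip{\tilde f(p_t)}{x_t-p_t}\ge\EE_{\hat p_t}\ip{f(\hat p_t)}{x_t-\hat p_t}-2/m$. Applying Theorem~\ref{thm:main} to the forecaster that reports $\hat p_t$ shows that the expected total score of $\tilde f$ exceeds $T/m$. Averaging over $x$ completes the proof.\qed

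\begin{thebibliography}{99}
\small
\bibitem[Arunachaleswaran et~al.(2025)]{ACRS25} E.~R. Arunachaleswaran, N.~Collina, A.~Roth and M.~Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. In \emph{SODA}, 2025.
\bibitem[Beimel et~al.(2013)]{BNS13} A.~Beimel, K.~Nissim and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. In \emph{APPROX-RANDOM}, 2013.
\bibitem[B{\l}asiok et~al.(2023)]{BGHN23} J.~B{\l}asiok, P.~Gopalan, L.~Hu and P.~Nakkiran. A unifying theory of distance from calibration. In \emph{STOC}, 2023.
\bibitem[Dagan et~al.(2025)]{DDF25} Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. In \emph{STOC}, 2025.
\bibitem[Fishelson et~al.(2025)]{FGMS25} M.~Fishelson, N.~Golowich, M.~Mohri and J.~Schneider. High-dimensional calibration from swap regret. In \emph{NeurIPS}, 2025.
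\bibitem[Fishelson and Mohri(2026)]{FM26} M.~Fishelson and M.~Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.
\bibitem[Foster and Vohra(1998)]{FV98} D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85(2), 1998.
\bibitem[Goemans and Williamson(1995)]{GW95} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, 42(6), 1995.
\bibitem[Gopalan et~al.(2024)]{GHR24} P.~Gopalan, L.~Hu and G.~N. Rothblum. On computationally efficient multi-class calibration. In \emph{COLT}, 2024.
\bibitem[Gopalan et~al.(2022)]{GKSZ22} P.~Gopalan, M.~P. Kim, M.~Singhal and S.~Zhao. Low-degree multicalibration. In \emph{COLT}, 2022.
\bibitem[Hazan and Kakade(2012)]{HK12} E.~Hazan and S.~M. Kakade. (Weak) calibration is computationally hard. In \emph{COLT}, 2012.
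\bibitem[Ji and Gu(2026)]{JG26} K.~Ji and Q.~Gu. A matching lower bound for online smooth calibration. arXiv:2611.16097, 2026.
\bibitem[Kakade and Foster(2008)]{KF08} S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. \emph{Journal of Computer and System Sciences}, 74(1), 2008.
\bibitem[Kremer et~al.(1999)]{KNR99} I.~Kremer, N.~Nisan and D.~Ron. On randomized one-round communication complexity. \emph{Computational Complexity}, 8(1), 1999.
\bibitem[McSherry and Talwar(2007)]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[Nisan(1993)]{Nisan93} N.~Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, 1993.
\bibitem[Noarov(2026)]{Noarov26} G.~Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.
\bibitem[Peng(2025)]{Peng25} B.~Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096, 2025.
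\bibitem[Qiao and Valiant(2021)]{QV21} M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. In \emph{STOC}, 2021.
\bibitem[Qiao and Zheng(2024)]{QZ24} M.~Qiao and L.~Zheng. On the distance from calibration in sequential prediction. In \emph{COLT}, 2024.
\bibitem[Tang(2026)]{Tang26} J.~Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695, 2026.
\bibitem[Zou(2026)]{Zou26} Zou. Work on multiclass online calibration, 2026. Cited as described by Tang (2026), where it is the reference ``Zou (2026b)''.
\end{thebibliography}
\end{document}
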